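# Data-driven Competitive Algorithms for Online Knapsack over All Threshold Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Online algorithms tuned for the worst case are often too cautious on ordinary inputs. Zeynali, Sun, Hajiesmaili and Wierman proposed learning within a class of algorithms that are all competitive. For online knapsack with infinitesimal items, they computed the worst-case degradation of a one-parameter family of thresholds. We give the exact degradation factor of every threshold function, for items of weight at most $\varepsilon$, and show that the resulting infinite-dimensional class can be learned at the rate of a single parameter. Over $M$ i.i.d. instances, the optimal regret is $\Theta(\sqrt M+\varepsilon M)$ in units of the largest value density, whatever the number, order and correlation of the items within an instance. We also determine the optimal regret for adversarial instances, and the exact competitive ratio of every threshold function in electric vehicle charging.

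## 1 Introduction

A system that tunes its decisions on past data needs protection for the day when that data is misleading. Competitive analysis offers such protection, but the algorithm with the best competitive ratio ignores whatever regularity the workload has. One response is to give the algorithm a prediction about the current input [4, 5]. Another, following Gupta and Roughgarden [3], is to use past inputs to choose the algorithm itself.

Zeynali et al. [1] brought the second idea to competitive analysis. They measure an algorithm by its *degradation factor* $\mathtt{DF}$, its competitive ratio divided by that of a baseline, and learn among algorithms with $\mathtt{DF}\le\phi$. Consider the online knapsack problem (OKP) with infinitesimal items, value densities in $[L,U]$, and $\gamma=U/L$. Their Theorem 3.1 shows that multiplying the growth rate of the classical exponential threshold by $\alpha$ gives

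$$
\mathtt{DF}=\frac{\alpha\gamma}{\alpha+\gamma^{\min\{\alpha,1\}}-1}. \tag{1}
$$

One parameter leaves little room for adaptation, and even for this class, [1] leaves the regret of learning open. Later work learns a parameter for knapsacks with departures [6], and general thresholds subject to a robustness certificate for a demand management problem [7]. We know of no generalization or regret bound for the class of all competitive thresholds. This paper gives optimal ones.

**Summary of contributions.** After a warm-up (Section 2), we extend (1) to an exact formula for every threshold function and for items of finite weight (Section 3). This identifies the largest $\phi$-degraded threshold class. For fixed $\phi>1$, its best member can earn $\Omega(\ln\gamma)$ times as much as every member of the class in [1]. In the infinitesimal limit, our formula reduces to a familiar condition (Appendix A).

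Our main result is that this entire class can be learned (Section 4). In every round the learner runs a deterministic $\phi$-degraded algorithm, so the worst-case guarantee holds on each instance. For $\gamma\ge2$, fixed $\phi>1$ and small enough $\varepsilon$, the optimal regret is as follows.

| Instances | Optimal regret over $M$ rounds |
|---|---|
| i.i.d., arbitrary densities | $\Theta\big(U(\sqrt M+\varepsilon M)\big)$ |
| adversarial, $K\ge2$ known densities | $\Theta\big(U(\min\{M,\sqrt{M\log K}\}+\varepsilon M)\big)$ |
| adversarial, arbitrary densities | $\Theta(UM)$ |

The first row is the hard case, since the class has infinitely many parameters and instances can be arbitrarily long. We also prove an adversarial regret bound for the class of [1] that needs no dispersion assumption. Finally, we compute the competitive ratio of every threshold in electric vehicle (EV) charging (Section 5), which corrects a bound in [1].

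## 2 Warm-up: A Single Price

Suppose items are divisible, and consider the policy that admits everything of density at least $\theta$ until a fraction $\beta$ of the knapsack is full. Changing $\beta$ by $\delta$ changes the reward by at most $U\delta$. In contrast, an arbitrarily small change in $\theta$ can take the reward from $\beta\theta$ to zero. Capacities can therefore be rounded to a fixed grid, while prices must be rounded to quantiles of the data.

Now let a second price take over at utilization $\beta$. Its relevant quantiles depend on when the switch happens, and a long instance can have arbitrarily many switching times as $\theta$ varies. We avoid this by rounding the *last* price first and reading the instance backward. After discarding items that no threshold admits, each backward step will need only the quantiles of the densest two units of weight that arrived earlier.

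## 3 The Online Knapsack Problem

Items $i=1,\dots,n$ arrive in sequence, each with weight $w_i>0$ and value $p_iw_i$. An algorithm irrevocably admits or rejects each item, subject to a unit capacity. Let $z_i$ be its utilization after item $i$, with $z_0=0$.

**Assumption 1.** Every weight is at most $\varepsilon$, where $1/\varepsilon$ is an integer.

**Assumption 2.** Every density $p_i$ lies in $[L,U]$, where $0<L<U$.

The competitive ratio $\mathtt{CR}$ is the supremum of $\mathsf{OPT}/\mathsf{ALG}$ over these instances. As in [1], the baseline is $c^*=1+\ln\gamma$, the optimal ratio as $\varepsilon\to0$ [2]. Thus $\mathtt{DF}=\mathtt{CR}/c^*$.

### 3.1 The Largest Competitive Threshold Class for OKP

We describe a threshold by its inverse. A *curve* is any nondecreasing function $b:[L,U]\to[0,1]$.

> **Algorithm OKP-Alg$(b)$.** Admit item $i$ if and only if $z_{i-1}+w_i\le b(p_i)$.

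The associated threshold function is $\Psi_b(u)=\inf\{p: b(p)\ge u\}$, defined for all real $u$, with $\inf\emptyset=U$. For $z\ge0$, put

$$
F_b(z)=\int_0^z\Psi_b(u)\,du=Lz+\int_L^U(z-b(q))^+\,dq .
$$

The thresholds of [1] correspond to the curves

$$
b_\alpha(p)=\min\Big\{1,\frac{1+\alpha^{-1}\ln(p/L)}{c^*}\Big\}\quad(p<U),\qquad b_\alpha(U)=1 .
$$

The rule in [1] tests the threshold before adding the item, and ours tests it afterward. By Lemma 4.1, the two rules have the same reward as $\varepsilon\to0$.

**Theorem 3.1.** *For every curve $b$, with the convention $p/0=\infty$,*

$$
\mathtt{DF}(b)=\frac1{c^*}\,\sup_{p\in[L,U]}\ \frac{p}{F_b\big((b(p)-\varepsilon)^+\big)} .
$$

The worst case has two batches, as in [1]. Cheap items fill the knapsack just beyond $b(p)-\varepsilon$, and then items of weight $\varepsilon$ and density $p$ are all rejected. Appendix B proves the theorem and the following corollary.

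**Corollary 3.2.**

1. *The class of all $\phi$-degraded curves is*
$$
\mathcal B(\phi)=\big\{b:\ F_b\big((b(p)-\varepsilon)^+\big)\ge p/(\phi c^*)\ \text{ for all }p\in[L,U]\big\}.
$$
2. *As $\varepsilon\to0$, $\mathtt{DF}(b_\alpha)$ converges to (1).*
3. *Suppose $\kappa:=1-1/\phi-\varepsilon c^*>0$, and let $b^\circ(p)=\big(\frac1{\phi c^*}+\varepsilon\big)\big(1+\ln\frac pL\big)$. Then $b^\circ+g\in\mathcal B(\phi)$ for every nondecreasing $g:[L,U]\to[0,\kappa]$.*

To see what the larger class gains, take small items of density $L$ and total weight one. Every $b_\alpha$ earns at most $L/c^*$. As $\varepsilon\to0$, the curve $b^\circ+\kappa$ earns $1+(1-1/\phi)\ln\gamma$ times this amount, while still satisfying $\mathtt{DF}\le\phi$.

## 4 Data-driven Threshold Selection as Online Learning

In round $t=1,\dots,M$, the learner chooses $b_t$ from a nonempty class $\mathcal B$ of curves, runs it on an instance $I_t$, and observes that instance. Let $R(b,I)$ be the reward of OKP-Alg$(b)$, and define

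$$
\mathsf{Regret}_M=\sup_{b\in\mathcal B}\sum_{t}R(b,I_t)-\sum_{t}R(b_t,I_t).
$$

Our learners score a curve by its fractional reward $\bar R(b,I)$. This is the value collected when each item is admitted in the amount $\bar x_i=\min\{w_i,(b(p_i)-\bar z_{i-1})^+\}$, where $\bar z_i=\sum_{j\le i}\bar x_j$. The first step is that errors in the curve do not accumulate over items (Appendix C).

**Lemma 4.1.**

1. *If $|b-b'|\le\delta$ at all densities occurring in $I$, then $|\bar R(b,I)-\bar R(b',I)|\le2U\delta$.*
2. *Consider any 0/1 rule that admits item $i$ whenever $z_{i-1}+w_i\le b(p_i)$ and rejects it whenever $z_{i-1}>b(p_i)$. Its reward is within $5\varepsilon U$ of $\bar R(b,I)$.*

The lemma does not by itself give learnability, because curves that jump at different prices are far apart in the supremum norm. Our main theorem overcomes this. To avoid measurability questions we take distributions with countable support; no bound depends on the support.

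**Theorem 4.2.** *There is an absolute constant $C$ such that, for i.i.d. instances $I,I_1,\dots,I_M$ from any distribution,*

$$
\mathbb E\sup_{b}\Big|\frac1M\sum_{t}\bar R(b,I_t)-\mathbb E\bar R(b,I)\Big|\le\frac{CU}{\sqrt M}, \tag{2}
$$

*where the supremum is over all curves. Consequently, for every class $\mathcal B$, including $\mathcal B(\phi)$, following the empirically best curve gives*

$$
\mathbb E\,\mathsf{Regret}_M\le O(U\sqrt M)+10\varepsilon UM .
$$

The proof, in Appendix D, uses the backward rounding described in Section 2. Together with McDiarmid's inequality, (2) also gives a sample complexity bound. With probability $1-\delta$, a sample of $O(\zeta^{-2}\ln(2/\delta))$ instances yields a $\phi$-degraded curve whose expected reward is within $(\zeta+10\varepsilon)U$ of the best in $\mathcal B(\phi)$.

Next we drop the distributional assumption (Appendix E).

**Theorem 4.3.** *For an arbitrary sequence of instances fixed in advance, a randomized learner achieves the following expected regret.*

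1. *If all densities lie in a known set of size $K\ge2$, the regret is $O(U\sqrt{M\log K})+10\varepsilon UM$ for every class $\mathcal B$.*
2. *For arbitrary densities and $\mathcal B\subseteq\{b_\alpha:\alpha\ge\alpha_0\}$ with $0<\alpha_0\le1$, it is $O(U\sqrt{M\log(2/\alpha_0)})+10\varepsilon UM$.*

Part 2 covers the $\phi$-degraded classes of [1], under either admission rule. It answers the knapsack regret question in [1, Section 5] in that paper's regime $\varepsilon\to0$.

The bounds for $\mathcal B(\phi)$ are tight whenever $\kappa$ is bounded away from zero (Appendix F).

**Theorem 4.4.** *Let $\gamma\ge2$, $\kappa>0$ and $\mathcal B=\mathcal B(\phi)$. Allow the learner to run any randomized online algorithm, competitive or not. Its worst-case expected regret is*

1. *$\Omega\big(U(\kappa\sqrt M+\varepsilon M)\big)$ for i.i.d. instances;*
2. *$\Omega\big(U(\kappa\min\{M,\sqrt{M\log K}\}+\varepsilon M)\big)$ for adversarial instances on a suitable known set of $K\ge2$ densities.*

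Taking $K=2^M$ shows that adversarial regret is linear when the densities are unrestricted.

## 5 Case Study: Electric Vehicle Charging

A station has $N$ time slots of unit capacity. Request $i$ has demand $w_i$, value $p_i\in[L,U]$ per unit of energy, and an interval $S_i$ of usable slots. We treat demand as divisible, which corresponds to the infinitesimal regime of [1].

The *water-filling* algorithm with curve $b$ pours each request into the least loaded slots of $S_i$. It stops when the demand is met or when all these slots have load at least $b(p_i)$.

**Theorem 5.1.** *The competitive ratio of water-filling with curve $b$, taken over all $N$, is exactly*

$$
\sup_{p\in[L,U],\ 0\le y\le b(L)}\ \frac{p+L(e^y-1)}{F_b(b(p))+L(e^y-1-y)} . \tag{3}
$$

*For fixed $N$, Lemma 4.1(1) and Theorem 4.3 hold with $NU$ in place of $U$ and with $\varepsilon=0$.*

The proof is in Appendix G. The terms with $y=0$ give the single-knapsack ratio, and the others measure the cost of choosing slots online.

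For $\alpha=1$, taking $p=L$ and $y=1/c^*$ gives $1/(1-e^{-1/c^*})>c^*$. Hence the single-knapsack ratio does not carry over unchanged, contrary to [1, Appendix G]. This agrees with the lower bound of Ma and Simchi-Levi [16].

## 6 Concluding Remarks

For i.i.d. instances, restricting the shape of a competitive knapsack threshold is not needed to achieve the optimal learning rate. Our results are statistical: we do not give a polynomial-time method for optimizing over $\mathcal B(\phi)$. We also leave open whether Theorem 4.2 extends to several knapsacks, and we do not address the set cover results of [1].

## References

[1] A. Zeynali, B. Sun, M. Hajiesmaili, A. Wierman. Data-driven competitive algorithms for online knapsack and set cover. arXiv:2012.05361.

[2] Y. Zhou, D. Chakrabarty, R. Lukose. Budget constrained bidding in keyword auctions and online knapsack problems. WINE 2008.

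[3] R. Gupta, T. Roughgarden. A PAC approach to application-specific algorithm selection. SIAM J. Comput., 2017.

[4] S. Balseiro, C. Kroer, R. Kumar. Single-leg revenue management with advice. arXiv:2202.10939.

[5] M. Daneshvaramoli et al. Near-optimal consistency-robustness trade-offs for learning-augmented online knapsack problems. ICML 2025.

[6] B. Sun et al. The online knapsack problem with departures. arXiv:2209.11934.

[7] A. Lechowicz, N. Christianson, M. Hajiesmaili, A. Wierman, P. Shenoy. Online smoothed demand management. arXiv:2511.18554.

[8] B. Sun et al. Competitive algorithms for the online multiple knapsack problem with application to electric vehicle charging. arXiv:2010.00412.

[9] X. Tan et al. Mechanism design for online resource allocation: a unified approach. arXiv:2004.09640.

[10] M. Ball, M. Queyranne. Toward robust revenue management: competitive analysis of online booking. Oper. Res., 2009.

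[11] Y. Lan, H. Gao, M. Ball, I. Karaesmen. Revenue management with limited demand information. Management Sci., 2008.

[12] A. Lechowicz et al. Time fairness in online knapsack problems. arXiv:2305.13293.

[13] Y. Xie, W. Ma, L. Xin. VC theory for inventory policies. arXiv:2404.11509.

[14] B. Jin, T. Kesselheim, W. Ma, S. Singla. Sample complexity of posted pricing for a single item. arXiv:2406.00819.

[15] M.-F. Balcan, T. Dick, E. Vitercik. Dispersion for data-driven algorithm design, online learning, and private optimization. FOCS 2018.

[16] W. Ma, D. Simchi-Levi. Algorithms for online matching, assortment, and pricing with tight weight-dependent competitive ratios. arXiv:1905.04770.

[17] N. Cesa-Bianchi, P. Gaillard, C. Gentile, S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. COLT 2017.

[18] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT 2009.

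[19] M. Crandall, L. Tartar. Some relations between nonexpansive and order preserving mappings. Proc. AMS, 1980.

[20] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.

[21] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games.* Cambridge, 2006.

[22] R. Karp, U. Vazirani, V. Vazirani. An optimal algorithm for on-line bipartite matching. STOC 1990.

[23] N. Devanur, K. Jain, R. Kleinberg. Randomized primal-dual analysis of RANKING for online bipartite matching. SODA 2013.

## A Related Work

### A.1 Competitive Thresholds

Conditions of the form $\Psi(z)\le c\int_0^z\Psi$ are standard in threshold design [8, 9], and booking limits for finitely many fares have an analogous description [10, 11]. We do not claim the $\varepsilon\to0$ form of Theorem 3.1 as new. Thresholds with an added flat segment, which we use in the lower bounds, appear in [12].

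For several resources, [8, 16] design thresholds with optimal or nearly optimal ratios. Theorem 5.1 evaluates an arbitrary threshold. Its proof uses the triangular instance of [22] and the gain-splitting method of [23, 16].

### A.2 Data-driven Algorithm Design

Rewards that are discontinuous in the parameter can force linear adversarial regret [3]. Dispersion [15] is an assumption on the instances that prevents this.

The closest analogue of Theorem 4.2 is the horizon-free bound of Xie, Ma and Xin [13] for base-stock inventory policies under correlated demand. Jin et al. [14] obtain a horizon-free bound for welfare when selling one item to independent buyers. In our setting, the reward is discontinuous in the prices, the items may be correlated, and the price in force depends on earlier admissions.

Theorem 4.3 combines Lemma 4.1 with the known technique of running Hedge on a hierarchy of nets [17]. The blockwise binary search in Appendix F follows [18].

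## B Proof of Theorem 3.1 and Corollary 3.2

**Upper bound.** We may assume $b(L)>\varepsilon$, since otherwise the formula is infinite. As $\Psi_b\le p$ on $[0,b(p)]$, every ratio in the formula is at least one. This handles instances in which nothing is rejected.

Otherwise, let $\lambda$ be the largest rejected density. Put $a=b(\lambda)-\varepsilon$ and $S=\sum_iw_i(p_i-\lambda)^+$. Then $\mathsf{OPT}\le\lambda+S$, and the rejection implies $z_n>a$.

For $u\in(0,a]$, the item occupying position $u$ of the knapsack has $b(p_i)\ge u$, so $\min\{p_i,\lambda\}\ge\Psi_b(u)$. All items denser than $\lambda$ are admitted. Hence

$$
\mathsf{ALG}=S+\sum_{i\text{ admitted}}w_i\min\{p_i,\lambda\}\ge S+F_b(a).
$$

Since $F_b(a)\le\lambda$, we get $\mathsf{OPT}/\mathsf{ALG}\le\lambda/F_b(a)$.

**Lower bound.** Fix $p$. If $b(p)<\varepsilon$, a single item of weight $\varepsilon$ and density $p$ gives an infinite ratio.

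Otherwise, take $a'\in(b(p)-\varepsilon,b(p)]$. For large $k$, present $k$ items of weight $a'/k$. Give the $j$-th a density $q_j\le\Psi_b(ja'/k)+1/k$ satisfying $b(q_j)\ge ja'/k$. All are admitted, and their total value tends to $F_b(a')$.

Then present $1/\varepsilon$ items of weight $\varepsilon$ and density $p$. All are rejected, while $\mathsf{OPT}\ge p$. Letting $k\to\infty$ and $a'\downarrow b(p)-\varepsilon$ proves the theorem. ∎

**Proof of the corollary.** Part 1 is immediate. For the other parts, define

$$
H_b(p):=F_b(b(p))=Lb(p)+\int_L^p(b(p)-b(q))\,dq .
$$

This expression is linear in $b$ and nonnegative for every curve. Moreover,

$$
0\le H_b(p)-F_b\big((b(p)-\varepsilon)^+\big)\le\varepsilon p . \tag{4}
$$

By (4), $\mathtt{DF}(b)\to\sup_p p/(c^*H_b(p))$ as $\varepsilon\to0$. For $b=b_\alpha$ and $p<L\gamma^{\min\{\alpha,1\}}$, integration shows that this ratio equals $\alpha p/(\alpha L+p-L)$.

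- If $\alpha\ge1$, the ratio is nondecreasing in $p$, and the jump of $b_\alpha$ at $U$ can only lower it. The supremum is $\alpha\gamma/(\alpha+\gamma-1)$.
- If $\alpha<1$, the ratio decreases from $1$ until $p=L\gamma^\alpha$, after which $H_b$ is constant. Its value at $U$ is $\alpha\gamma/(\alpha+\gamma^\alpha-1)$, which is at least $1$ by Bernoulli's inequality.

This proves part 2.

For part 3, we have $b^\circ(U)=1-\kappa$, so $b^\circ+g$ is a curve. Also $H_{b^\circ+g}(p)\ge H_{b^\circ}(p)=(\frac1{\phi c^*}+\varepsilon)p$. Now apply (4). ∎

## C Proof of Lemma 4.1

We use two facts. First, the fractional update is $\bar z_i=f_i(\bar z_{i-1},b(p_i))$, where

$$
f_i(z,\beta)=\max\{z,\min\{z+w_i,\beta\}\}.
$$

This map is monotone and commutes with adding a constant to both arguments. It is therefore nonexpansive in the maximum norm (cf. [19]).

Second, suppose that $0\le\lambda_1\le\dots\le\lambda_n\le U$, $d_0=0$ and $|d_i|\le\delta$. Then

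$$
\sum_i\lambda_i(d_i-d_{i-1})=\lambda_nd_n-\sum_{i<n}(\lambda_{i+1}-\lambda_i)d_i\le2U\delta . \tag{5}
$$

**Part 1.** Let $\lambda_i$ be the maximum of $L$ and the densities of the items $j\le i$ with $\bar x_j<w_j$. If $\bar x_i<w_i$, then $p_i\le\lambda_i$. If $\bar x_i>0$, then $b(p_i)>\bar z_{i-1}\ge b(p_j)$ for every earlier $j$ with $\bar x_j<w_j$, and so $p_i\ge\lambda_i$. Thus

$$
p_i(x_i'-\bar x_i)\le\lambda_i(x_i'-\bar x_i)\qquad\text{for all }x_i'\in[0,w_i].
$$

By (5), any allocation whose utilization stays within $\delta$ of $\bar z$ earns at most $\bar R(b,I)+2U\delta$. By nonexpansiveness, the fractional run of $b'$ is such an allocation. Exchanging $b$ and $b'$ completes part 1.

**Part 2.** Let $x_i\in\{0,w_i\}$ be the rule's allocation and $R$ its reward. Its utilization satisfies

$$
f_i(z_{i-1},b(p_i)-\varepsilon)\le z_i\le f_i(z_{i-1},b(p_i)+\varepsilon).
$$

By induction, $|z_i-\bar z_i|\le\varepsilon$. The argument of part 1 then gives $R\le\bar R+2\varepsilon U$.

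For the other direction, use $\lambda_i=\Psi_b(z_{i-1})$. An admitted item has $p_i\ge\lambda_i$, so $(p_i-\lambda_i)(\bar x_i-x_i)\le0$. A rejected item has $p_i\le\Psi_b(z_{i-1}+\varepsilon)$, and every $u\in[\bar z_{i-1},\bar z_i]$ is within $\varepsilon$ of $z_{i-1}=z_i$. Therefore

$$
\sum_i(p_i-\lambda_i)(\bar x_i-x_i)\le\int_0^1\big(\Psi_b(u+2\varepsilon)-\Psi_b(u-\varepsilon)\big)\,du\le3\varepsilon U .
$$

Adding (5) gives $\bar R-R\le5\varepsilon U$. ∎

## D Proof of Theorem 4.2

The theorem follows from a covering bound that depends on neither the number nor the length of the instances.

**Lemma D.1.** *Fix instances $I_1,\dots,I_M$ and an integer $m\ge2$. The set of all curves can be split into at most $m^{13m}$ groups such that any $b,b'$ in the same group satisfy*

$$
\Big(\frac1M\sum_t\big(\bar R(b,I_t)-\bar R(b',I_t)\big)^2\Big)^{1/2}\le\frac{13U}m .
$$

### D.1 Proof of Lemma D.1

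Put $\eta=1/m$. All runs in this proof are fractional.

**Step 1: Pruning.** If a curve admits a positive amount of item $i$, it has fully admitted every earlier item $j$ with $p_j\ge p_i$. Indeed, $b(p_j)\ge b(p_i)>\bar z_{i-1}\ge\bar z_j$. We may therefore replace all weights simultaneously by

$$
\min\Big\{w_i,\ \Big(1-\sum_{j<i,\ p_j\ge p_i}w_j\Big)^+\Big\}
$$

and delete the items of weight zero, without changing the allocation of any curve.

Lay the remaining items of an instance consecutively on a time interval $(0,W]$, each on a half-open interval whose length is its weight. Let $\pi(u)$ be the density at time $u$. For times $s\le t$, let $\mu(s,t;q)$ be the measure of $\{u\in(s,t]:\pi(u)\ge q\}$. Pruning ensures that

$$
\mu(0,u;\pi(u))\le1\qquad\text{for all }u\in(0,W]. \tag{6}
$$

The utilization $z(u)$ is continuous. It grows at unit rate while $z(u)<b(\pi(u))$ and is constant otherwise.

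**Step 2: Staircases.** Let $Q$ consist of $\infty$ and the finitely many densities in the sample. For $j\in[m]$, let $\tau_j$ be the smallest sample density at which $b\ge j\eta$, or $\infty$ if there is none. Replace $b$ by the staircase $p\mapsto\eta\,|\{j:\tau_j\le p\}|$. By Lemma 4.1, each reward changes by at most $2U\eta$.

A staircase admits all densities at least $\tau_j$ while $z<j\eta$. It admits only such densities once $z\ge(j-1)\eta$. Thus, for $s\le t$,

$$
\min\{j\eta,\ z(s)+\mu(s,t;\tau_j)\}\le z(t)\le\max\{(j-1)\eta,\ z(s)\}+\mu(s,t;\tau_j). \tag{7}
$$

**Step 3: Truncated ranks.** Define $r_t(q)=\min\{2,\mu(0,t;q)\}$. We claim that

$$
\mu(s,t;q)\le\eta\ \text{ and }\ |r_t(q)-r_t(q')|\le\eta^2
\quad\Longrightarrow\quad
|\mu(s,t;q)-\mu(s,t;q')|\le\eta^2 . \tag{8}
$$

Let $q_-\le q_+$ be the two prices in order. The difference on the right is the measure of $E=\{u\in(s,t]:q_-\le\pi(u)<q_+\}$.

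If $\mu(0,t;q_-)\le2$, neither rank is truncated, so $E$ has measure at most $\eta^2$.

Otherwise $\mu(0,t;q_+)\ge2-\eta^2$. Since $\mu(s,t;q_+)\le\eta$, we get $\mu(0,s;q_+)\ge2-\eta^2-\eta>1$. Any $u\in E$ would violate (6), so $E$ is empty. This proves (8).

**Step 4: Backward encoding.** Let $q_a=L+a(U-L)\eta$ for $a=0,\dots,m-1$. The *checkpoints* of an instance are $W$ and, for each $a$ and each $l\in[m]$, the first time $t$ with $\mu(0,t;q_a)=l\eta$, if it exists. An instance has at most $m^2+1$ checkpoints.

For each instance, each checkpoint $t$ and each $k\in[m]$, create a *walk* that enters at stage $k$ in position $s_k=t$. There are at most $2m^3M$ walks. We process stages $j=m,m-1,\dots,1$ as follows.

1. A walk is *active* if it has entered and has not failed. For $q\in Q$, set
$$
\rho(q)=\frac1M\sum_{\text{active walks}}r_{s_j}(q)\in[0,4m^3],
$$
where each term is evaluated in its own instance.
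2. Partition $Q$ into cells according to $\lfloor m^5\rho(q)\rfloor$. Let $\hat\tau_j$ be the smallest element of the cell containing $\tau_j$.
3. Move each active walk to the largest $s_{j-1}$ with $\mu(s_{j-1},s_j;\hat\tau_j)=\eta$. If there is none, set $s_{j-1}=0$ and declare that the walk has *failed*.

A walk *succeeds* if it completes stage 1 without failing. Call $\hat\tau=(\hat\tau_m,\dots,\hat\tau_1)$ the *code* of the staircase.

The code determines all the walks. In particular, the cells at stage $j$ are determined by $\hat\tau_m,\dots,\hat\tau_{j+1}$. Since there are at most $4m^8+1$ cells at each stage, there are at most $(4m^8+1)^m$ codes.

Call a move *accurate* if $|r_{s_j}(\tau_j)-r_{s_j}(\hat\tau_j)|\le\eta^2$. Every rank is nonincreasing in the price, so at a given stage these differences all have the same sign. Their absolute values therefore sum to

$$
M\,|\rho(\tau_j)-\rho(\hat\tau_j)|\le M\eta^5 .
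$$

Hence each stage has at most $M\eta^3$ inaccurate moves. Call an instance *good* for the staircase if all its moves are accurate. All but at most $M\eta^2$ instances are good.

**Step 5: The code locates the utilization.** Consider a good instance. Every move, including a failing one, has $\mu(s_{j-1},s_j;\hat\tau_j)\le\eta$. By (8), every move has $\mu(s_{j-1},s_j;\tau_j)\le\eta+\eta^2$, and every non-failing move has $\mu(s_{j-1},s_j;\tau_j)\ge\eta-\eta^2$.

If the walk $(t,k)$ succeeds, induction with the left side of (7) gives $z(s_j)\ge j(\eta-\eta^2)$ for $j=0,\dots,k$. Hence $z(t)\ge(k-1)\eta$.

If it fails at stage $j_0$, then $z(s_{j_0-1})=0$. Induction with the right side of (7) gives $z(s_j)\le j(\eta+\eta^2)$ for $j=j_0,\dots,k$. Hence $z(t)\le(k+1)\eta$.

Let $\hat k$ be the largest $k$ for which $(t,k)$ succeeds, or $0$ if there is none. Using also $0\le z\le1$, we obtain

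$$
(\hat k-1)\eta\le z(t)\le(\hat k+2)\eta .
$$

The number $\hat k$ depends on the staircase only through its code.

**Step 6: From utilization to reward.** Group the staircases by their code and by their values at $q_0,\dots,q_{m-1}$. The number of groups is at most $((4m^8+1)(m+1))^m\le m^{13m}$.

Take staircases $b,b'$ in one group and an instance that is good for both. By Step 5, $|z-z'|\le3\eta$ at every checkpoint.

Let $A(q)$ be the weight of density at least $q$ that $b$ admits. Fix $q=q_a$, and let $\sigma$ be the first time at which $z$ reaches $b(q)$, or $W$ if it never does. Before $\sigma$, all densities at least $q$ are admitted. After $\sigma$, only densities above $q$ are admitted. Therefore

$$
A(q)=X+(z(W)-b(q))^+,\qquad\text{where }X=\mu(0,\sigma;q)\le z(\sigma)\le b(q).
$$

Define $A',\sigma',X'$ in the same way for $b'$, and recall that $b'(q)=b(q)$.

Suppose that $X'>X+4\eta$, and let $l=\lfloor X/\eta\rfloor+1$. Then $X<l\eta<X'\le1$, so there is a checkpoint $t\in(\sigma,\sigma')$ with $\mu(0,t;q)=l\eta$. We have $z(t)\ge b(q)$, and thus $z'(t)\ge b(q)-3\eta$. It follows that

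$$
z'(\sigma')\ge z'(t)+X'-l\eta>b(q),
$$

a contradiction. By symmetry $|X-X'|\le4\eta$, and so $|A(q_a)-A'(q_a)|\le7\eta$.

The reward equals $LA(L)+\int_L^UA(q)\,dq$. Since $A$ is nonincreasing with values in $[0,1]$, its left Riemann sum on the grid exceeds the integral by an amount in $[0,U\eta]$. The two rewards therefore differ by at most $8U\eta$.

On the remaining instances, of which there are at most $2M\eta^2$, the rewards differ by at most $U$. The root-mean-square difference is thus at most $\sqrt{66}\,U\eta$. Undoing Step 2 for both curves adds at most $4U\eta$, for a total below $13U\eta$. ∎

### D.2 From Covering to Regret

We use the entropy integral bound [20, Theorem 2.14.1]. Suppose that, on every finite sample, a class of $[0,1]$-valued functions can be covered by $\mathcal N(r)$ sets of root-mean-square diameter at most $r$. Then the expected largest deviation between empirical and true means, over $M$ i.i.d. samples, is

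$$
O\Big(M^{-1/2}\int_0^1\sqrt{1+\ln\mathcal N(r)}\,dr\Big).
$$

For the functions $\bar R(b,\cdot)/U$, Lemma D.1 with $m=\lceil13/r\rceil$ gives $\ln\mathcal N(r)=O(r^{-1}\ln(2/r))$. The integral converges, which proves (2).

Choose $b_1\in\mathcal B$ arbitrarily. Let $b_{t+1}$ maximize the average fractional reward on $I_1,\dots,I_t$ over $\mathcal B$, to within $U/\sqrt t$. Put $V=\sup_{b\in\mathcal B}\mathbb E\bar R(b,I)$. By (2),

$$
\mathbb E\bar R(b_{t+1},I_{t+1})\ge V-\frac{(2C+1)U}{\sqrt t},
\qquad
\mathbb E\sup_{b\in\mathcal B}\sum_t\bar R(b,I_t)\le MV+CU\sqrt M .
$$

Summing gives fractional regret $O(U\sqrt M)$. Applying Lemma 4.1(2) to both the learner and the comparator adds $10\varepsilon UM$. ∎

## E Proof of Theorem 4.3

We use the following guarantee for Hedge [21, Theorem 2.2]. With $k$ experts whose rewards in each round lie in an interval of length $\Delta$, its regret is at most $\Delta\sqrt{(M\ln k)/2}$.

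Measure the distance between curves in the supremum norm over the permitted densities. Let $J=\lceil\log_2M\rceil$. For $j=0,\dots,J$, let $\mathcal N_j\subseteq\mathcal B$ be a $2^{-j}$-net of $\mathcal B$, with $|\mathcal N_0|=1$. Form a tree by attaching each member of $\mathcal N_j$ to a nearest member of $\mathcal N_{j-1}$. Delete the nodes that have no descendant at level $J$.

Each internal node runs Hedge over its children, and so defines a distribution on the leaves below it. A child's reward is the expected fractional reward of its distribution. The learner samples a curve from the distribution at the root.

Every leaf below a node at level $j-1$ is within $2^{2-j}$ of that node. By Lemma 4.1, that node can use $\Delta=16U2^{-j}$. Summing along the path to the leaf nearest any comparator, the fractional regret is at most

$$
2U+12U\sqrt M\sum_{j=1}^J2^{-j}\sqrt{\ln|\mathcal N_j|}.
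$$

For part 1, group the curves by the restriction of $\lfloor2^jb\rfloor$ to the $K$ densities. This function is determined by where, if anywhere, it first reaches each of $1,\dots,2^j$. Hence we can take $|\mathcal N_j|\le(K+1)^{2^j}$.

For part 2, we have $\|b_\alpha-b_{\alpha'}\|_\infty\le|1/\alpha-1/\alpha'|$. Hence we can take $|\mathcal N_j|\le1+2^j/\alpha_0$.

Substituting these bounds and applying Lemma 4.1(2) proves both parts. ∎

## F Proof of Theorem 4.4

All constructions use rounds of the same form. First comes a batch of total weight $a\le1$ and density $p\in[U/2,3U/4]$. Then a fresh coin $\xi\in\{0,1\}$ with mean $p/U$ is tossed. If $\xi=1$, a second batch of weight one and density $U$ follows. Unless stated otherwise, items have weight at most $\omega$, and we let $\omega\to0$.

Put $Y=p-\xi U$. It has mean zero and variance at least $3U^2/16$, and $|Y|\le U$.

An algorithm that admits weight $x$ from the first batch earns at most $\xi U+xY$. A curve with $b(U)=1$ earns this amount up to $\omega U$. The learner chooses $x$ before the coin is tossed, so its term $xY$ has mean zero. Hence, for any $b\in\mathcal B(\phi)$ with $b(U)=1$ chosen in hindsight,

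$$
\mathbb E\,\mathsf{Regret}_M\ge\mathbb E\sum_tx_t(b)Y_t-M\omega U, \tag{9}
$$

where $x_t(b)$ is the weight that $b$ admits from the first batch of round $t$.

All comparators below belong to $\mathcal B(\phi)$ by Corollary 3.2(3). None of the sequences depends on the learner's actions.

**The square-root terms.** Let $d=\min\{M,\lfloor\log_2K\rfloor\}$ and $\ell=\lfloor M/d\rfloor$. Start with $2^d$ candidate densities, namely $U$ and $2^d-1$ points of $[U/2,3U/4]$. Play $d$ blocks of $\ell$ rounds with $a=1$, and leave any remaining rounds empty.

In block $j$, let $p$ be the largest candidate in the lower half of the candidates, and let $S_j$ be the sum of $Y$ over the block. Keep the lower half if $S_j>0$, and the upper half otherwise.

The surviving candidate $\theta$ is at most the density of block $j$ exactly when $S_j>0$. Take $b(p)=b^\circ(p)+\kappa\mathbf 1\{p\ge\theta\}$. Then $x_t(b)$ is within $\omega$ of $b(p_t)$, and $\sum_tb^\circ(p_t)Y_t$ has mean zero. So the right side of (9) tends to $\kappa\sum_j\mathbb ES_j^+$.

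Conditionally on the earlier blocks, $\mathbb ES_j^2\ge3\ell U^2/16$ and $\mathbb ES_j^4\le3\ell^2U^4$. Hölder's inequality gives

$$
\mathbb ES_j^+=\tfrac12\mathbb E|S_j|\ge\frac{(\mathbb ES_j^2)^{3/2}}{2(\mathbb ES_j^4)^{1/2}}=\Omega(U\sqrt\ell).
$$

The regret is therefore $\Omega(\kappa U\sqrt{Md})$. When $d=1$, the instances are i.i.d.

**The term $\varepsilon UM$ for i.i.d. instances.** Let $h(p)=b^\circ(p)+\kappa p/U$. Draw $p_t$ uniformly from $M$ fixed points of $(U/2,3U/4]$ and set $a=h(p_t)$. Give the last item of the first batch weight $\varepsilon$.

Let $E$ be the set of points that are drawn exactly once and whose coin is $1$. Then $\mathbb E|E|\ge M/(2e)$. Since $\kappa p/U$ is strictly increasing, we can lower it slightly on a small interval ending at each point of $E$ while keeping it nondecreasing.

The resulting curve rejects exactly the last item of the first batch in those rounds, so $x_t(b)=h(p_t)-\varepsilon\mathbf 1\{p_t\in E\}$. In those rounds $Y_t\le-U/4$. Since $\sum_th(p_t)Y_t$ has mean zero, (9) gives regret at least $\varepsilon UM/(8e)$ in the limit.

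**The term $\varepsilon UM$ for two densities.** Fix $p=U/2$, and again give the last item of the first batch weight $\varepsilon$. Start from the interval $[b^\circ(p),\,b^\circ(p)+\min\{\kappa,\varepsilon\}]$. In round $t$, let $a_t$ be the midpoint of the current interval. Keep the lower half if $\xi_t=1$, and the upper half otherwise.

Choose $b(p)$ in the interior of the final interval. Then $x_t(b)=a_t-\varepsilon\xi_t$, and (9) gives regret at least $\varepsilon UM/4$ in the limit.

In each setting, the larger of the two bounds is at least half their sum. ∎

## G Proof of Theorem 5.1

Let $c$ denote the supremum (3).

**Lower bound.** Fix $p$ and $y\le b(L)$, and let $k=\lfloor(1-e^{-y})N\rfloor$. For $i=1,\dots,k$, present a request of demand one, density $L$ and window $\{i,\dots,N\}$. These requests are fully served, and they raise the last $N-k$ slots to level

$$
y_N=\sum_{i\le k}\frac1{N-i+1}\le y .
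$$

Note that $y_N\to y$ as $N\to\infty$.

On those $N-k$ slots, present small requests priced arbitrarily close to the threshold until the level reaches $b(p)$, as in Appendix B. Finish with demand $N-k$ at density $p$ on the same slots, which is refused.

The algorithm earns arbitrarily close to $kL+(N-k)(F_b(b(p))-Ly_N)$, whereas $\mathsf{OPT}\ge kL+(N-k)p$. Since $k/(N-k)\to e^y-1$, the competitive ratio is at least $c$.

**Upper bound.** Assume $c<\infty$, so that $b(L)>0$. Taking $p=L$ and $y=b(L)$ in (3) shows that $c>1$ and $y_0:=\ln\frac c{c-1}\le b(L)$. Define

$$
g(u)=\begin{cases}(1-1/c)Le^u,&u\le y_0,\\ \Psi_b(u),&u>y_0,\end{cases}
\qquad G(h)=\int_0^hg(u)\,du .
$$

Then $g$ is nondecreasing, $g\le\Psi_b$, and $G(y_0)=L/c$. Taking $y=y_0$ in (3) gives

$$
G(b(p))=L/c+F_b(b(p))-Ly_0\ge p/c . \tag{10}
$$

We also claim that

$$
G(h)+p-g(h)\ge p/c\qquad\text{for }0\le h\le b(p). \tag{11}
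$$

For $h\le y_0$, the left side equals $p-(1-1/c)L$, which suffices. For $h>y_0$, we have $G(h)\ge L/c$. Moreover, every $q\in[L,\Psi_b(h))$ has $b(q)<h$, so $G(h)\ge q/c$ by (10). Thus $G(h)\ge\Psi_b(h)/c$, and (11) follows from $g(h)=\Psi_b(h)\le p$.

Whenever request $i$ pours an amount $du$ into a slot at level $u$, credit $g(u)\,du$ to the slot and $(p_i-g(u))\,du\ge0$ to the request. Let $w_i\beta_i$ be the request's total credit, and let $z_j$ be the final load of slot $j$. Then

$$
\mathsf{ALG}=\sum_jG(z_j)+\sum_iw_i\beta_i .
$$

Fix $j\in S_i$. If request $i$ is not fully served, then $z_j\ge b(p_i)$, and (10) applies. If it is fully served, it ends at some level $h\le\min\{z_j,b(p_i)\}$, so $\beta_i\ge p_i-g(h)$, and (11) applies. In both cases,

$$
G(z_j)+\beta_i\ge p_i/c .
$$

Multiplying by the offline allocation and summing gives $\mathsf{OPT}\le c\cdot\mathsf{ALG}$.

**Stability.** For $j\in S_i$, request $i$ updates the load by $z_j\leftarrow\max\{z_j,\min\{h,b(p_i)\}\}$, where $h$ solves $\sum_{j\in S_i}(h-z_j)^+=w_i$. This map is monotone in the loads and in $b(p_i)$, and it commutes with adding a constant to all of them. Hence curves within $\delta$ of each other produce loads within $\delta$ at all times.

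In particular, the reward on a fixed instance is continuous in the finitely many values $b(p_i)$. We may therefore assume that $b$ is continuous and strictly increasing.

Let $\lambda_{ij}$ be the value of $\Psi_b$ at the load of slot $j$ after request $i$. The slots that receive energy have the smallest $\lambda_{ij}$ in $S_i$, and this value is at most $p_i$. If some demand is unmet, every $\lambda_{ij}$ with $j\in S_i$ is at least $p_i$. Thus the algorithm's allocation maximizes $\sum_{j\in S_i}(p_i-\lambda_{ij})x_j$ subject to $x\ge0$ and $\sum_jx_j\le w_i$.

Applying (5) to each slot bounds the difference in rewards by $2NU\delta$. Appendix E uses the rewards only through this Lipschitz bound, so Theorem 4.3 carries over. ∎
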